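# EXACT BIAS OVER BLOCK HELLINGER NEIGHBORHOODS WITHOUT STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest bias that a block Hellinger neighborhood can induce in the sample mean of a bounded, weakly dependent moment function with long-run variance $\sigma^2>0$. The block length $M\ge2$ and the radius $\delta$ satisfy $M\delta\to0$ and $n\delta/M\to\infty$. The existing theory for strongly mixing data gives the squared bias $4\sigma^2\delta^2/M$. We show that the exact answer depends on what one observation reveals about the shocks. If it determines all past shocks, the squared bias is asymptotic to $\frac{16\pi}{3\sqrt3}\sigma^2\delta^3/(M-1)$. If it also determines the future shocks, this value is divided by $\sqrt6$. The first value is the smallest possible for adapted observations, and the second is the smallest possible overall. Both also arise from finitely many lags and leads of IID shocks. When the past is revealed and the moment function is smooth, we obtain the exact minimax risk of regular estimators over perturbations that preserve the central limit theorem. The blockwise minimum Hellinger distance estimator attains it.

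*Keywords:* Blocking, Hellinger Distance, Non-Mixing Processes, Robustness, Taut String.

## 1. Introduction

In time series econometrics, strong mixing is usually a convenience. It delivers a central limit theorem, and results proved with it tend to survive under other notions of weak dependence. This matters because simple models fail to be strongly mixing. A well-known case, studied by Andrews (1984), is

$$X_t=\alpha X_{t-1}+\eta_t,\qquad 0<\alpha\le 1/2,\qquad \eta_t\ \text{IID Bernoulli}.\tag{1.1}$$

This process forgets its initial condition geometrically fast, yet all past shocks can be recovered from $X_t$. This paper asks what robustness theory looks like for such data.

To state the problem, let $P_0$ be the law of a stationary process satisfying

$$E_{P_0}[g(X_t,\theta_0)]=0,\qquad \theta_0\in\Theta\subset\mathbb R^d,\tag{1.2}$$

where $g$ takes values in $\mathbb R^m$. The researcher observes $n$ consecutive values drawn from another law $Q$. Evdokimov, Kitamura, and Otsu (2009), henceforth EKO, require every $M$ consecutive observations under $Q$ to be within Hellinger distance $\delta=r\sqrt{M/n}$ of their law under $P_0$. Assuming strong mixing, they obtain the minimax mean squared error $(1+4r^2)B^*$, where $B^*$ is the efficient variance. This matches the IID result of Kitamura, Otsu, and Evdokimov (2013), which builds on Beran (1977). Dependence enters only through the long-run variance.

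We show that this last feature fails without strong mixing, and we compute the constants that replace it. The same sequence $g(X_t,\theta_0)$ has different maximal biases according to whether $X_t$ reveals few of the shocks, all past shocks, or all past and future shocks. Under (1.1), the neighborhoods of EKO produce no first-order bias. The radius that balances bias and variance is $r\{(M-1)/n\}^{1/3}$. Under the conditions of Theorem 3.2, the minimax risk at that radius is $(1+\frac{16\pi}{3\sqrt3}r^3)B^*$.

Several earlier ideas are relevant. Künsch (1984) observed that stationarity constrains perturbations of block marginals, so that influence functions are defined only up to an equivalence. Lam (2018) studied worst-case sensitivity to serial dependence around an IID baseline. Sueishi (2026) constructed stationary local alternatives satisfying (1.2) around a strongly mixing baseline.

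Our constants are related to the least energy needed to stay within a fixed distance of a Brownian path. Lifshits and Setterqvist (2015) found the constant $\pi/2$ for the best Markovian pursuit. Lifshits and Podchishchailov (2024) found $\pi/\sqrt{24}$ for the taut string, which sees the future, by way of the truncated variation of Brownian motion with drift. Our factor $\sqrt6$ is the ratio of these numbers. Our two extremal constructions are modeled on theirs, although the proofs do not invoke their results. We also borrow the weight $1/(1+x^2)$ from Hardy's (1936) proof of Carlson's inequality, and the level set method from total variation minimization (see Chambolle, 2005).

## 2. The Neighborhood and the Estimator

Write $H(P,Q)^2=\int(dP^{1/2}-dQ^{1/2})^2$. Let $Q^{(M,t)}$ be the law of $(X_t,\dots,X_{t+M-1})$ under $Q$, with $t$ omitted for stationary laws. All state spaces are standard Borel. Throughout, $M$ and $\delta$ depend on $n$, and

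$$M\ge2,\qquad M\delta\to0,\qquad n\delta/M\to\infty.\tag{2.1}$$

The block length may be fixed. For the radius of EKO, the two limits reduce to $M^3/n\to0$.

**Definition 2.1.** $\mathcal B_n$ is the set of laws $Q$ on $\mathcal X^{\mathbb Z}$, stationary or not, such that $H(Q^{(M,t)},P_0^{(M)})\le\delta$ for all $t$. The maximal bias of a bounded function $f$ with $E_{P_0}f(X_t)=0$ is

$$b_n=\sup_{Q\in\mathcal B_n}\Big|\frac1n\sum_{t=1}^nE_Qf(X_t)\Big|.$$

The estimator has its own block length $\ell$. Let $n_B=n-\ell+1$ and $\phi_j(\theta)=\ell^{-1/2}\sum_{t=j}^{j+\ell-1}g(X_t,\theta)$. The blockwise minimum Hellinger distance estimator (MHDE) $\hat\theta$ of EKO minimizes

$$R_n(\theta)=\sup_\gamma\frac1{n_B}\sum_{j=1}^{n_B}\frac{\gamma'\phi_j(\theta)}{1+\gamma'\phi_j(\theta)},$$

where $\gamma$ ranges over the vectors that make every denominator positive.

## 3. Main Results

Let the shocks $(\eta_t)$ be any stationary ergodic process, and let $\mathcal F_t=\sigma(\eta_s:s\le t)$. The observation $X_t$ is a fixed measurable function of $(\eta_{t+j})_{j\in\mathbb Z}$. One may always take $\eta=X$.

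**Definition 3.1.** $X$ is *adapted* if $\sigma(X_t)\subset\mathcal F_t$. It *reveals the past* if $\sigma(X_t)=\mathcal F_t$, and it *reveals the path* if $\sigma(X_t)=\mathcal F_\infty$. These relations are understood up to null sets.

The process (1.1) reveals the past. So does a sequence of data vintages, each containing the whole history of a series. Appending the forward-looking variable $\sum_{j\ge1}\alpha^j\eta_{t+j}$ to (1.1) gives a process that reveals the path.

**Assumption 3.1.** The function $f:\mathcal X\to\mathbb R$ is bounded, $f(X_t)$ is $\mathcal F_t$-measurable,

$$\sum_{k\ge1}\|E[f(X_k)\mid\mathcal F_0]\|_\infty<\infty,\tag{3.1}$$

and $\sigma^2=\sum_{k\in\mathbb Z}E[f(X_0)f(X_k)]>0$.

Condition (3.1) is of the type introduced by Gordin (1969). Every centered Lipschitz function of (1.1) satisfies it. Define

$$c_1=\frac{16\pi}{3\sqrt3}\approx9.67,\qquad c_2=\frac{c_1}{\sqrt6}\approx3.95 .$$

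**Theorem 3.1.** *Suppose that (2.1) and Assumption 3.1 hold, and let $\bar b_n=(M-1)b_n^2/(\sigma^2\delta^3)$.*

*(i) If $X$ is adapted, then $\liminf\bar b_n\ge c_1$. If $X$ reveals the past, then $\bar b_n\to c_1$.*

*(ii) In all cases $\liminf\bar b_n\ge c_2$. If $X$ reveals the path, then $\bar b_n\to c_2$.*

*The conclusions are unchanged if $Q$ is required to be stationary and geometrically strongly mixing, at a rate that may depend on $n$.*

We now turn to estimation of a scalar $\tau(\theta_0)$. Write $g_0=g(\cdot,\theta_0)$, and let $\Omega$ be its long-run variance. Put

$$G=E[\partial g(X_t,\theta_0)/\partial\theta'],\quad \Sigma=G'\Omega^{-1}G,\quad \dot\tau=\partial\tau(\theta_0)/\partial\theta,\quad B^*=\dot\tau'\Sigma^{-1}\dot\tau .$$

**Assumption 3.2.**

(i) $X$ reveals the past, and each component of $g_0$ satisfies (3.1).

(ii) $\Theta$ is compact and convex, and $\theta_0$ is an interior point and the unique solution of (1.2).

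(iii) $g$ and its first two derivatives in $\theta$ are bounded on $\mathcal X\times\Theta$.

(iv) $G$ has full column rank, $\Omega$ is positive definite, and $\tau$ is continuously differentiable with $\dot\tau\ne0$.

(v) $\ell\to\infty$, $\ell\delta\to0$ and $\ell^3/n\to0$.

EKO impose mixing on $Q$ to obtain a central limit theorem. Since $P_0$ itself is not mixing here, we impose the conclusion directly. A sequence $(Q_n)$ is *admissible* if $Q_n\in\mathcal B_n$ for large $n$ and

$$n^{-1/2}\sum_{t=1}^n\{g_0(X_t)-E_{Q_n}g_0(X_t)\}\to_dN(0,\Omega)\quad\text{under }Q_n.$$

Consider the admissible sequences that satisfy $E_{Q_n}g(X_t,\theta_n)=0$ for all $t$, with $\sqrt n(\theta_n-\theta_0)$ convergent. An estimator $T_n$ is *regular* if, along each of them, $\sqrt n(T_n-\theta_n)$ has a centered normal limit with variance at least $\Sigma^{-1}$. This is the counterpart of Assumption 3.2 in EKO. Define

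$$\mathcal R(T)=\sup_{(Q_n)\text{ admissible}}\ \lim_{\kappa\to\infty}\limsup_{n\to\infty}E_{Q_n}\big[\kappa\wedge n\{\tau(T_n)-\tau(\theta_0)\}^2\big].$$

**Theorem 3.2.** *Suppose that (2.1) and Assumption 3.2 hold, and that $n\delta^3/(M-1)\to r^3\in[0,\infty)$.*

*(i) Every regular estimator satisfies $\mathcal R(T)\ge(1+c_1r^3)B^*$.*

*(ii) The blockwise MHDE is regular, and $\mathcal R(\hat\theta)=(1+c_1r^3)B^*$.*

**Discussion:**

(1) Any radius proportional to $\sqrt{M/n}$, with $M^3/n\to0$, gives $r=0$ in Theorem 3.2. The minimax risk is then $B^*$. Strong mixing in the theorem of EKO therefore cannot be replaced by (3.1).

(2) The small bias shows that the neighborhood is thin. A persistent change in the law of the shocks is visible in a single observation, so the neighborhood excludes it.

(3) The nearly least favorable laws combine a smooth distortion with rare jumps that overwrite the recorded history. The distortion uses about one third of $\delta^2$, and the jumps use about two thirds.

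(4) As in EKO, the variance bound $\Sigma^{-1}$ is part of the definition of regularity. The theorem does not cover irregular estimators, such as those that decode old shocks using knowledge of $P_0$ beyond (1.2). Nor does it separate the MHDE from other estimators with the same linear expansion.

The proof of Theorem 3.1 has three steps. We first establish a sharp inequality for nearly invariant score functions. We then extract such a score from any law in $\mathcal B_n$. Finally, we build a stationary law from any bounded score. For Theorem 3.2 we adjust this law so that it satisfies the model exactly, and verify that it is admissible.

## 4. Finitely Many Lags and Leads

The constants do not require an infinite record. Let $(\eta_t)$ be IID, and let

$$X_t=(\eta_{t-D+1},\dots,\eta_{t+F}),$$

where $D\ge1$ and $F\ge0$ depend on $n$. For each $n$ this process is finitely dependent. The case $F=0$ includes (1.1) with $\alpha=1/2$, recorded to $D$ binary digits.

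**Theorem 4.1.** *Suppose that (2.1) holds, and that $f(X_t)$ is a fixed bounded function of $\eta_t$ with mean zero and variance $\sigma^2>0$.*

*(i) If $F+M=o(D)$ and $D=o(M/\delta)$, then $b_n^2\sim4\sigma^2\delta^2/D$.*

*(ii) If $F=o(M/\delta)$ and $M/\delta=o(D)$, then $b_n^2\sim c_1\sigma^2\delta^3/(M-1)$.*

*(iii) If $M/\delta=o(D\wedge F)$, then $b_n^2\sim c_2\sigma^2\delta^3/(M-1)$.*

Thus $M/\delta$ is the horizon beyond which a record acts as an infinite one. We do not determine the constants when $D$ or $F$ is of exactly that order.

## 5. Appendix

**Notation.** Unmarked expectations and norms refer to the unperturbed process, and $\mu$ is the law of $X_t$. For a function $h$ on $\mathcal X$ we write $h_t=h(X_t)$. For signed measures, $\|\cdot\|$ is the total variation norm, so that $H^2\le\|P-Q\|\le2H$. Dependence on $n$ is suppressed. Put

$$\epsilon^2=\delta/(M-1).$$

By (2.1), $\epsilon\to0$ and $\delta/\epsilon\to0$.

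For $x\ge-1/\delta$ define the convex function $\psi(x)=4(\sqrt{1+\delta x}-1)^2/\delta^2$. Since $\psi(x)\ge x^2/(1+\delta|x|/2)$,

$$\min(x^2,T|x|)\le(1+\delta T/2)\,\psi(x)\qquad\text{for all }T>0.\tag{5.1}$$

Let $v_t=\sum_{k\ge1}E[f_{t+k}\mid\mathcal F_t]$ and $z_t=f_t+v_t-v_{t-1}$. The $z_t$ are bounded $\mathcal F_t$-martingale differences with variance $\sigma^2$.

Call $X$ *revealing* if it reveals the past or the path. In that case $X_{t-1}=S(X_t)$ a.s. for a measurable $S$, the process $X$ is Markov, and $v_t,z_t$ are functions of $X_t$. Let $K$ be its transition operator. If the path is revealed, then $(Kh)_t=h_{t+1}$. In both cases

$$E[hf]=E[hz]-E[(h-Kh)v].\tag{5.2}$$

Finally, let $I_p(R)=\int_{-R}^R(1+x^2)^{-p}dx$, $I_p=I_p(\infty)$ and $\rho_R=I_1(R)/I_2(R)$. Note that $I_1=\pi$ and $I_2=\pi/2$.

### 5.1. Key Lemmas

**Lemma 5.1.** *Suppose that Assumption 3.1 holds. Let $\Gamma=2\pi$ if $X$ reveals the past, and $\Gamma=2\pi/\sqrt6$ if it reveals the path. Let $A,L>0$.*

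*(i) If $h\ge-1/\delta$, $\limsup E\psi(h)\le A^2$ and $\limsup\epsilon^{-2}\|h-Kh\|_1\le L$, then*
$$\limsup\epsilon^{-2}(E[hz])^2\le\Gamma\sigma^2AL.$$

*(ii) For each $\Gamma'\in(0,\Gamma)$ there are uniformly bounded $h$ with $Eh=0$, $\limsup Eh^2\le A^2$, $\limsup\epsilon^{-2}\|h-Kh\|_1\le L$, and $\liminf\epsilon^{-1}E[hz]\ge(\Gamma'\sigma^2AL)^{1/2}$.*

**Proof.** The constructions for (ii) work for any sequence $\epsilon\to0$. Running them with step $b\epsilon$ and multiplying $h$ by $a$ multiplies $(A,L,\epsilon^{-1}E[hz])$ by $(a,ab^2,ab)$. It therefore suffices to treat one pair $(A,L)$. Centering $h$ does no harm.

*The past is revealed.* For (i), the function $\varphi$ of Lemma 6.2 has Lipschitz constant $cI_p/2$. That lemma applies with $J=cI_pL/2$ and gives the bound $\sigma^2I_pL(c+A^2/c)$. Take $c=A$ and let $p\uparrow1$.

For (ii), take $h=U$ from Lemma 6.3(i). It is a function of $X_t$ because it is $\mathcal F_t$-measurable. We have $h-Kh=Kk$ and $E[hz]=\epsilon E[(1+U_0^2)z_1^2]-E[kz]$. Hence

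$$Eh^2\to\rho_R-1,\qquad\limsup\epsilon^{-2}\|h-Kh\|_1\le\sigma^2/I_2(R),\qquad\epsilon^{-1}E[hz]\to\rho_R\sigma^2 .$$

As $R\to\infty$ these values tend to $1$, $2\sigma^2/\pi$ and $2\sigma^2$, which give equality in (i).

*The path is revealed.* Rescale so that $\sigma=1$.

**1.** Fix $c>0$ and $y\ne0$, and take $U,k$ from Lemma 6.3(ii). Thus $\epsilon z_t-\epsilon^2y=U_t-U_{t-1}+k_t$. For an indicator function $a$ on $\mathcal X$, define

$$\mathcal J_y(a)=E[a(\epsilon z-\epsilon^2y)]-\tfrac c2\|a-Ka\|_1 .$$

By stationarity,

$$\mathcal J_y(a)=E\big[(a_t-a_{t+1})(U_t-\tfrac c2)-\tfrac c2|a_t-a_{t+1}|\big]+E[a_tk_t]\le Ek^+.$$

Let $a^y_t$ indicate that the first nonzero term of $k_t,k_{t+1},\dots$ is positive. Such a term exists by ergodicity, since $Ek=-\epsilon^2y\neq0$. The indicator is a function of $X_t$ because the path is revealed. It satisfies $a_t^yk_t=k_t^+$. Between $t$ and $t+1$ it can fall only if $U_t=c$, and rise only if $U_t=0$. Therefore $\mathcal J_y(a^y)=Ek^+$, and $a^y$ maximizes $\mathcal J_y$.

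These maximizers are nested. For $y<y'$, submodularity of $a\mapsto\|a-Ka\|_1$ gives

$$\mathcal J_y(a^y\vee a^{y'})+\mathcal J_{y'}(a^y\wedge a^{y'})\ge\mathcal J_y(a^y)+\mathcal J_{y'}(a^{y'})+\epsilon^2(y'-y)E[a^{y'}(1-a^y)].$$

Optimality forces $a^{y'}\le a^y$ a.s.

**2.** For $s>0$ and $|h|\le R$, put

$$V(h)=\epsilon^{-1}E[hz]-\tfrac s2Eh^2-\tfrac c2\epsilon^{-2}\|h-Kh\|_1.$$

Decompose $h$ into level sets. With $\bar k$ as in Lemma 6.3(ii), and using $Ek^++\epsilon^2y=Ek^-$,

$$V(h)=\int_{-R}^R\big\{\epsilon^{-2}\mathcal J_{sx}(1\{h>x\})+sx1\{x<0\}\big\}dx\le\int_{-R}^R\epsilon^{-2}\bar k(sx)\,dx.\tag{5.3}$$

Equality is attained. Indeed, let $h$ be the supremum of $-R$ and of the nonzero rationals $x\in[-R,R]$ with $a^{sx}=1$. By nestedness, $1\{h>x\}=a^{sx}$ a.s. for all but countably many $x\in(-R,R)$.

By Lemma 6.3(ii), the last integrand in (5.3) has an integrable bound on $\mathbb R$ that does not depend on $n$. It converges to $s|x|/(e^{2cs|x|}-1)$, whose integral over $\mathbb R$ is $\pi^2/(12sc^2)$.

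**3.** For (i), truncate $h$ at $\pm T$, where $\epsilon T\to\infty$ and $\delta T\to0$. By (5.1), this changes $E[hz]$ by $O(1/T)=o(\epsilon)$, and the truncated function has second moment at most $A^2+o(1)$. Truncation does not increase $\|h-Kh\|_1=E|h_0-h_1|$. Now (5.3) with $R=T$ yields

$$\limsup\epsilon^{-1}E[hz]\le\frac{sA^2}2+\frac{cL}2+\frac{\pi^2}{12sc^2}.$$

The minimum over $s,c>0$ is $(2\pi AL/\sqrt6)^{1/2}$. The same bound holds with $-z$ in place of $z$.

**4.** For (ii), fix $R$ and let $h$ maximize $V$. The maximal value is convex in $(s,c)$, with subgradient $-\frac12(Eh^2,\epsilon^{-2}\|h-Kh\|_1)$. If finite convex functions converge pointwise on an open convex set to a differentiable function, their subgradients converge to its gradient (Rockafellar, 1970, Theorem 24.5). Apply this at $s=c=1$, first as $n\to\infty$ and then as $R\to\infty$. In this iterated limit

$$\big(Eh^2,\ \epsilon^{-2}\|h-Kh\|_1,\ \epsilon^{-1}E[hz]\big)\to(\pi^2/6,\ \pi^2/3,\ \pi^2/3).$$

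These values give equality in (i). ∎

**Lemma 5.2.** *Let $Q\in\mathcal B_n$. Let $q$ be the density of the part of $\bar Q=n^{-1}\sum_{t=1}^nQ^{(M,t)}$ that is absolutely continuous with respect to $P_0^{(M)}$. Define $q_j(X_j)=E[q(X_1,\dots,X_M)\mid X_j]$ and*

$$h=\frac1{\delta(M-1)}\sum_{j=2}^M(q_j-1),\qquad L_n=\frac{\|q_M-q_1\|_1}{\delta^2}.$$

*Then, uniformly in $Q$,*

$$\tfrac14E\psi(h)+\tfrac12L_n\le1+o(1),\qquad\frac1n\sum_{t=1}^nE_Qf_t=\delta E[hf]+O(\delta^2).$$

*If $X$ is revealing, then $\|h-Kh\|_1=L_n\epsilon^2$.*

**Proof.** Let $s$ be the singular mass of $\bar Q$. Convexity of $H^2$ gives $E(\sqrt q-1)^2+s\le\delta^2$. By Jensen's inequality, $E\psi(h)\le4(1-s/\delta^2)$.

Let $\nu_j$ be the $j$th marginal of $\bar Q$, so that $\|\nu_j-q_j\mu\|=s$. Every one-period marginal of $Q$ is within $2\delta$ of $\mu$. Hence $\|\nu_j-\nu_1\|\le4M\delta/n=o(\delta^2)$. It follows that $L_n\le2s/\delta^2+o(1)$ and $\|(1+\delta h)\mu-\nu_1\|=O(\delta^2)$. This proves the first two claims.

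If $X$ is revealing, $q$ is a function of $X_M$, so $q_{j-1}=Kq_j$. The sum defining $h-Kh$ then telescopes. ∎

For the converse, let $X$ be revealing. Let $h$ be uniformly bounded, with $Eh=0$ and $\|h-Kh\|_1=O(\epsilon^2)$. Put

$$q=1+\delta h,\qquad q^*=\max(q,Kq),\qquad\lambda=\tfrac12\|q-Kq\|_1=O(\delta\epsilon^2).$$

Define the transition kernel

$$K^h(x,dy)=\frac{K(x,dy)q(y)+\lambda^{-1}(q-Kq)^+(x)\,(q-Kq)^-(y)\,\mu(dy)}{q^*(x)}.\tag{5.4}$$

We call the second term a jump, and omit it if $\lambda=0$. Both marginals of $q^*(x)\mu(dx)K^h(x,dy)$ equal $q^*\mu$. Let $Q^h$ be the stationary Markov law with this kernel and marginal $q^*\mu/(1+\lambda)$.

**Lemma 5.3.** *For bounded $u$ and $N\ge2$,*

$$E_{Q^h}u=Eu+\delta E[hu]+O(\delta\epsilon^2\|u\|_\infty),\qquad\|(Q^h)^{(N)}-P_0^{(N)}\|=O(\delta+N\delta\epsilon^2).$$

*Moreover,*

$$\delta^{-2}H\big((Q^h)^{(M)},P_0^{(M)}\big)^2\le\tfrac14Eh^2+\tfrac12\epsilon^{-2}\|h-Kh\|_1+o(1).$$

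**Proof.** The first claim follows from $\|q^*-q\|_1=\lambda$.

The part of $(Q^h)^{(N)}$ with no jump has $P_0^{(N)}$-density $q(X_N)(1-\vartheta)$, where

$$1-\vartheta=\frac1{1+\lambda}\prod_{t=2}^{N-1}\frac{q(X_t)}{q^*(X_t)}\le1 .$$

A given transition is a jump with probability at most $\lambda$. Hence $E[q(X_N)\vartheta]\le(N-1)\lambda$, and the second claim follows.

For $N=M$ we have $0\le\vartheta=O(M\delta)=o(1)$ uniformly. Discarding the part with jumps can only reduce the Hellinger affinity. Therefore

$$H^2\le2-2E\sqrt{q(X_M)(1-\vartheta)}\le E(\sqrt q-1)^2+(1+o(1))(M-1)\lambda ,$$

which gives the third claim. ∎

### 5.2. Proof of Theorem 3.1

The maximum of $AL$ subject to $A^2/4+L/2\le1$ and $A,L\geq0$ is $8/(3\sqrt3)$, attained at $A^2/4=1/3$. Multiplying it by the two values of $\Gamma$ gives $c_1$ and $c_2$. Recall also that $\delta^2\epsilon^2=\delta^3/(M-1)$.

Let $X$ be revealing, and take any $Q_n\in\mathcal B_n$. By Lemma 5.2 and (5.2), its bias is $\delta E[hz]+o(\delta\epsilon)$. Pass to a subsequence along which $E\psi(h)$ and $L_n$ converge. Lemma 5.1(i) then gives the upper bound.

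For the lower bound, choose $(A,L)$ near the maximizer with $A^2/4+L/2<1$, and take $h$ from Lemma 5.1(ii). By Lemma 5.3 and (5.2), $Q^h\in\mathcal B_n$ for large $n$, and its bias is $\delta E[hz]+o(\delta\epsilon)$.

To obtain a mixing law, redraw the state from its stationary marginal with probability $\delta^3/M$ at each date. The marginal is unchanged, and the block law moves by $o(\delta)$ in Hellinger distance. The resulting chain is uniformly ergodic.

For general $X$, write $X_t=\Phi(Y_t)$. Here $Y_t=(\eta_{t-j})_{j\ge0}$ in case (i), and $Y_t=(\eta_{t+j})_{j\in\mathbb Z}$ in case (ii). Apply the construction to the revealing process $Y$ and the function $f\circ\Phi$, and then apply $\Phi$ at each date. This preserves the bias. It increases neither the Hellinger distance nor the mixing coefficients. ∎

### 5.3. Proof of Theorem 3.2

Let $\omega=-\Omega^{-1}G\Sigma^{-1}\dot\tau$ and $f=\omega'g_0$, so that $\sigma^2=B^*$. Put $\mathbf w=\sum_{j\ge0}K^jg_0$ and $\mathbf z_t=\mathbf w_t-(K\mathbf w)_{t-1}$. Then $z=\omega'\mathbf z$ and $E\mathbf z\mathbf z'=\Omega$. Note that $\sqrt n\,\delta\epsilon\to r^{3/2}$.

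**Proof of (i).** If $r=0$, take $Q_n=P_0$, which is admissible by the martingale central limit theorem. Now let $r>0$ and $c'<c_1$.

**1.** Take the score $h=a(U-EU)$ from the preceding proof, where $U$ has step $b\epsilon$. Put $\beta=ab\rho_R$. We may arrange that $(\beta B^*)^2\ge c'B^*$ and that the Hellinger bound in Lemma 5.3 stays strictly below one in the limit. The recursion for $U$ gives

$$K(h\mathbf z)=\epsilon ab(1+U^2)K(z\mathbf z)-aK(k\mathbf z).\tag{5.5}$$

By Lemma 6.3(i) and (5.2), $E[hg_0]=\epsilon\beta\Omega\omega+o(\epsilon)$. Set $\theta_n=\theta_0+\delta\epsilon\beta\Sigma^{-1}\dot\tau$. Then $G(\theta_n-\theta_0)+\delta E[hg_0]=o(\delta\epsilon)$.

**2.** We make the moment condition exact. Let $h^j$ be the centered solution in Lemma 6.3(i) driven by the $j$th component of $\Omega^{-1}\mathbf z$. For $y\in\mathbb R^m$ with $|y|\le1$, let $h(y)=h+\sum_jy_jh^j$. By Lemma 5.3 and a Taylor expansion,

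$$E_{Q^{h(y)}}g(X_t,\theta_n)=\delta\epsilon\{\rho_Ry+e_n(y)\},$$

where $e_n$ is continuous and $\sup_{|y|\le1}|e_n(y)|\to0$. Brouwer's theorem, applied to $-e_n/\rho_R$, gives a zero $y_n\to0$ of the right side. Thus $Q_n=Q^{h(y_n)}$ satisfies the model at $\theta_n$, and lies in $\mathcal B_n$ for large $n$.

**3.** We verify admissibility. Let $K_n$ be the kernel of $Q_n$, and let $\mathbf d=K_n\mathbf w-K\mathbf w$. Then $E_{Q_n}\mathbf d=E_{Q_n}g_0$ and

$$\sum_{t=1}^ng_0(X_t)=\sum_{t=1}^n\{\mathbf w_t-(K_n\mathbf w)_{t-1}\}+\sum_{t=1}^n\mathbf d_{t-1}+O(1).\tag{5.6}$$

By (5.4), $q^*\mathbf d=K(q\mathbf z)+O(|q-Kq|)$. Hence $\|\mathbf d\|_\infty=O(\delta)$, and (5.5) gives

$$\mathbf d=\delta\epsilon\{ab(1+U^2)K(z\mathbf z)+\varrho\},\qquad E_{Q_n}|\varrho|\to0.$$

Split the sample into stretches of length $N=\lceil\epsilon^{-2}\delta^{-1/2}\rceil=o(n)$. By Lemma 5.3, the law of each stretch is within $o(1)$ of its law under $P_0$. Lemma 6.3(i) therefore shows that $(n\delta\epsilon)^{-1}\sum_t\mathbf d_t\to\beta\Omega\omega$ in $L^1(Q_n)$. So $n^{-1/2}\sum_t(\mathbf d_t-E_{Q_n}\mathbf d)\to_p0$.

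The first sum on the right of (5.6) is a $Q_n$-martingale with bounded increments. By the same splitting and the ergodic theorem, the average of their outer products tends to $\Omega$ in probability. The central limit theorem for martingale arrays (McLeish, 1974) proves admissibility.

**4.** We have $\sqrt n\{\tau(\theta_n)-\tau(\theta_0)\}\to r^{3/2}\beta B^*$. Regularity gives $\mathcal R(T)\ge B^*+r^3c'B^*$. Let $c'\uparrow c_1$.

**Proof of (ii).** By Lemma 6.4, along any admissible sequence,

$$\sqrt n\{\tau(\hat\theta)-\tau(\theta_0)\}=n^{-1/2}\sum_{t=1}^nf_t+o_p(1).$$

After centering, the leading term tends to $N(0,B^*)$. By Theorem 3.1, its squared mean is at most $nb_n^2\to c_1r^3B^*$. Thus $\mathcal R(\hat\theta)\le(1+c_1r^3)B^*$.

If $Q_n$ satisfies the model at $\theta_n=\theta_0+O(n^{-1/2})$, then $n^{-1}\sum_tE_{Q_n}g_0(X_t)=-G(\theta_n-\theta_0)+o(n^{-1/2})$. Lemma 6.4 gives $\sqrt n(\hat\theta-\theta_n)\to_dN(0,\Sigma^{-1})$. So $\hat\theta$ is regular, and (i) gives equality. ∎

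### 5.4. Proof of Theorem 4.1

Here $z=f$. We regard functions of $X_t$ as functions of the past or of the path of $\eta$, and use the corresponding operator $K$.

**Upper bounds.** Take $q_j,h,L_n$ from Lemma 5.2. Let $\Pi_{a,b}$ denote conditional expectation of a function of $X_t$ given $\eta_{t-a+1},\dots,\eta_{t+b}$, and put $h^{a,b}=\Pi_{a,b}h$. Then $E\psi(h^{a,b})\le E\psi(h)$ and $\|h^{a,b}\|_1=O(1)$. For $a\ge1$ we have $E[h^{a,b}f]=E[hf]$.

By independence, for $1\le a\le D$, $0\le b<F$ and $2\le j\le M$,

$$(\Pi_{a,b}q_j)_1=(\Pi_{a-1,b+1}q_{j-1})_0,\qquad E[(\Pi_{a,0}q_j)_1\mid\mathcal F_0]=(\Pi_{a-1,0}q_{j-1})_0 .$$

The second identity also holds when $F=0$. Averaging over $j$ gives

$$\|h^{a,b}_1-h^{a-1,b+1}_0\|_1\le L_n\epsilon^2,\qquad\|E[h^{a,0}_1\mid\mathcal F_0]-h_0^{a-1,0}\|_1\le L_n\epsilon^2.\tag{5.7}$$

In case (iii), let $\tilde h$ be the average of $h^{a,b}$ over $1\le a\le D$ and $0\le b<F$, viewed as a function of the path. Then

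$$\|\tilde h-K\tilde h\|_1\le L_n\epsilon^2+O(1/D+1/F)=(L_n+o(1))\epsilon^2.$$

In case (ii), average $h^{a,0}$ over $1\le a\le D$, viewed as a function of the past. The extra term is then $O(1/D)=o(\epsilon^2)$. In both cases Lemma 5.1(i) gives the bound, as in Section 5.2.

In case (i), take $\varphi$ from Lemma 6.2 and let $e_a=E\varphi(h^{a,0})\ge0$. By (5.1), $e_D\le2+o(1)$. Some $a\in\{1,\dots,D\}$ satisfies $e_a-e_{a-1}\le e_D/D$. Since $D\epsilon^2\to0$, (5.7) gives

$$E\varphi(h^{a,0})-E\varphi(Kh^{a,0})\le(2+o(1))/D .$$

Apply Lemma 6.2 with $D^{-1/2}$ in place of $\epsilon$, noting that $D\delta^2\to0$. It gives $\limsup D(E[hf])^2\le4\sigma^2(1+4/c^2)$. Let $c\to\infty$.

**Lower bounds.** In case (i), give the shocks the IID density $1+sf$ with $s\to0$. A block involves $D+F+M-1\sim D$ shocks. Its squared Hellinger distance is therefore at most $(1+o(1))Ds^2\sigma^2/4$, while the bias is $s\sigma^2$. Taking $s$ as large as the neighborhood allows gives the claim.

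In case (iii), the projection argument of Section 5.2 applies, since it allows $\Phi$ to depend on $n$.

In case (ii), apply that argument to $Y_t=(\eta_{t+F-j})_{j\ge0}$, with the score $h$ for a revealed past. The bias is $\delta E[(K^Fh)f]+o(\delta\epsilon)$. The function $u=h-K^Fh$ is uniformly bounded, with $\|u\|_1=O(F\epsilon^2)\to0$ and $\|u-Ku\|_1=O(\epsilon^2)$. Lemma 5.1(i), with $A$ arbitrarily small, gives $E[uf]=o(\epsilon)$. The bias is thus $\delta E[hf]+o(\delta\epsilon)$, as required. ∎

## 6. Auxiliary Lemmas

A *stationary functional* is a measurable function of $(\eta_{t+j})_{j\in\mathbb Z}$ whose form does not depend on $t$.

**Lemma 6.1.** *Let $u_t$ be a fixed bounded stationary functional. Let $Z_t$ be stationary functionals that are uniformly integrable in $n$ and satisfy $Z_1-Z_0\to_p0$. If $N\to\infty$, then $N^{-1}\sum_{t=1}^NZ_t(u_t-Eu_0)\to0$ in $L^1$. In particular, $E[Z_0(u_0-Eu_0)]\to0$.*

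**Proof.** Split the sum into stretches of fixed length $j$. The average over one stretch differs by $o(1)$ in $L^1$ from $Z_0\,j^{-1}\sum_{t=1}^j(u_t-Eu_0)$. By the ergodic theorem and uniform integrability, the norm of this variable tends to zero as $j\to\infty$, uniformly in $n$. ∎

**Lemma 6.2.** *Let $X$ reveal the past, and let $\epsilon\to0$ be any sequence with $\delta/\epsilon\to0$. Fix $c>0$ and $p\in(1/2,1)$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=w(x)=(1+x^2/c^2)^{-p}$. Suppose that $h\ge-1/\delta$,*

$$\limsup E\psi(h)\le A^2,\qquad\limsup\epsilon^{-2}\{E\varphi(h)-E\varphi(Kh)\}\le J<\infty,$$

*and that either $h-Kh\to_p0$ or $K(z^2)$ is constant. Then*

$$\limsup\epsilon^{-2}(E[hz])^2\le2\sigma^2J(1+A^2/c^2).$$

**Proof.** Put $\xi=(Kh)_0$, $\Delta=h_1-\xi$ and $W(x)=\varphi(\xi+x)-\varphi(\xi)-\varphi'(\xi)x\ge0$. Then

$$E[hz]=E[\Delta z_1],\qquad EW(\Delta)=E\varphi(h)-E\varphi(Kh),\qquad E\psi(\xi)\le E\psi(h).$$

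Choose $T$ with $\epsilon T\to\infty$, $\delta T\to0$ and $\epsilon T^{2p-1}\to0$. By (5.1),

$$E|\Delta|1\{|\xi|>T\}\le E|h|1\{|h|>T\}+2E|\xi|1\{|\xi|>T\}=O(1/T)=o(\epsilon).$$

Fix $s\ne0$ and suppose that $|\xi|\le T$. Let $x_0=2|s|\epsilon\|z\|_\infty/w(\xi)$. Since $x_0/(c+|\xi|)=O(\epsilon T^{2p-1})$, we have $w(\xi+x)=(1+o(1))w(\xi)$ uniformly for $|x|\le x_0$. The concave function $s\epsilon z_1x-W(x)$ thus has positive derivative at $-x_0$ and negative derivative at $x_0$. Its maximum lies between these points, so

$$s\epsilon z_1\Delta\le W(\Delta)+(1+o(1))\frac{s^2\epsilon^2z_1^2}{2w(\xi)}.$$

With $Z=1/w(|Kh|\wedge T)$, these bounds give

$$s\epsilon^{-1}E[hz]\le J+\tfrac12s^2(1+o(1))E[Z_0z_1^2]+o(1).\tag{6.1}$$

By (5.1), $\limsup EZ^{1/p}\le1+A^2/c^2$. Hence $Z$ is uniformly integrable and $\limsup EZ\le1+A^2/c^2$.

It remains to show that $E[Z_0z_1^2]=\sigma^2EZ+o(1)$. This is immediate if $K(z^2)$ is constant. Otherwise, tightness of $\xi$ and $EW(\Delta)\to0$ imply $\Delta\to_p0$. Together with $h-Kh\to_p0$, this gives $Z_1-Z_0\to_p0$, and Lemma 6.1 applies. Optimizing (6.1) over $s$ completes the proof. ∎

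For the next lemma, let $[\cdot]_I$ denote projection onto a compact interval $I$, and let $a(\cdot)$ be smooth. Consider the recursion

$$U_t=\big[U_{t-1}+\epsilon a(U_{t-1})z_t-\epsilon^2y\big]_I=U_{t-1}+\epsilon a(U_{t-1})z_t-\epsilon^2y-k_t,$$

where the second equality defines $k_t$. Thus $k_t>0$ only at the upper endpoint of $I$, and $k_t<0$ only at the lower one.

For small $\epsilon$, and for every $\epsilon$ if $a$ is constant, the update is nondecreasing in $U_{t-1}$. Start it from the lower endpoint at time $-j$ and let $j\to\infty$, as in Loynes (1962). The monotone limit is a stationary $\mathcal F_t$-measurable solution. For fixed $y$ and smooth $\chi$, Taylor's formula gives

$$\begin{aligned}\chi(U_t)-\chi(U_{t-1})={}&\epsilon(a\chi')(U_{t-1})z_t+\epsilon^2\{\tfrac12(a^2\chi'')(U_{t-1})z_t^2-y\chi'(U_{t-1})\}\\&-\chi'(U_t)k_t+O(\epsilon^3+\epsilon|k_t|).\end{aligned}\tag{6.2}$$

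**Lemma 6.3.** *(i) Let $a(x)=1+x^2$, $y=0$ and $I=[-R,R]$. Then $E|k|\sim\epsilon^2\sigma^2/I_2(R)$. If $N\epsilon^2\to\infty$ and $u_t$ is a fixed bounded stationary functional, then*

$$N^{-1}\sum_{t=1}^N(1+U_t^2)u_t\to\rho_REu_0\quad\text{in }L^1.$$

*In particular, $E[(1+U_0^2)u_0]\to\rho_REu_0$.*

*(ii) Let $\sigma=1$, $a=1$ and $I=[0,c]$. Put $\bar k(y)=Ek^+$ for $y>0$ and $\bar k(y)=Ek^-$ for $y<0$. Then*

$$\epsilon^{-2}\bar k(y)\le\frac{|y|}{\exp(c|y|/\|z\|_\infty^2)-1}\quad\text{for all }\epsilon,\qquad\epsilon^{-2}\bar k(y)\to\frac{|y|}{e^{2c|y|}-1}.$$

**Proof of (i).** Take expectations in (6.2) with $\chi'(x)=\int_0^xa^{-2}$. Since $\chi'(U_t)k_t=I_2(R)|k_t|/2$, the first claim follows.

Next take $\chi'(x)=\int_0^x(a-\rho_R)a^{-2}$, which vanishes at $\pm R$. Sum (6.2) over $1\le t\le N$ and divide by $N\epsilon^2$. The martingale term has $L^2$ norm $O((N\epsilon^2)^{-1/2})$. Hence $N^{-1}\sum_t(1+U_{t-1}^2-\rho_R)z_t^2\to0$ in $L^1$. Since $|U_t-U_{t-1}|=O(\epsilon)$, Lemma 6.1 lets us replace $z_t^2$ by $\sigma^2$. A second application of that lemma inserts $u_t$.

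**Proof of (ii).** By the symmetry $(U,z,y)\mapsto(c-U,-z,-y)$, we may assume $y>0$. Stationarity gives $Ek^-=Ek^++\epsilon^2y$.

Let $s=y/\|z\|_\infty^2$. Hoeffding's lemma gives $Ee^{s(U_t+k_t)}\le Ee^{sU_{t-1}}$. Convexity gives $e^{s(U_t+k_t)}\ge e^{sU_t}+s(e^{sc}k_t^+-k_t^-)$. Therefore $e^{sc}Ek^+\le Ek^-$. This proves the inequality and shows that $E|k|=O(\epsilon^2)$.

Now use (6.2) with $\chi(x)=e^{2yx}$. The term in braces is $2y^2e^{2yU_{t-1}}(z_t^2-1)$, and its mean tends to zero by Lemma 6.1. Hence $e^{2cy}Ek^+-Ek^-=o(\epsilon^2)$, which gives the limit. ∎

**Lemma 6.4.** *Under the conditions of Theorem 3.2, along every admissible sequence,*

$$\sqrt n(\hat\theta-\theta_0)=-\Sigma^{-1}G'\Omega^{-1}n^{-1/2}\sum_{t=1}^ng_0(X_t)+o_p(1).$$

**Proof.** **1.** The event $X_{t-1}\ne S(X_t)$ is $P_0$-null, so its $Q_n$-probability is at most $\delta^2$. A stretch containing no such event is determined by its last entry. Consequently

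$$\|Q_n^{(N,t)}-P_0^{(N)}\|\le2\delta+2N\delta^2.\tag{6.3}$$

Let $\tilde g(\theta)=\ell^{-1/2}n_B^{-1}\sum_j\phi_j(\theta)=n^{-1}\sum_tg(X_t,\theta)+O(\ell/n)$. Use (6.3) with a large fixed $N$, together with the ergodic theorem and the bounds on the derivatives. This shows that $\tilde g(\theta)\to_pEg(X_t,\theta)$ uniformly, and that $\partial\tilde g(\theta_0)/\partial\theta'\to_pG$. Admissibility and Theorem 3.1 give $\tilde g(\theta_0)=O_p(n^{-1/2})$.

**2.** Let $\hat\Omega(\theta)=n_B^{-1}\sum_j\phi_j(\theta)\phi_j(\theta)'$. Under $P_0$, $\phi_j(\theta_0)=\zeta_j+O(\ell^{-1/2})$, where $\zeta_j=\ell^{-1/2}\sum_{t=j}^{j+\ell-1}\mathbf z_t$ has bounded fourth moments. By the ergodic theorem, $E[\zeta_j\zeta_j'\mid\mathcal F_{j-1}]\to\Omega$ in $L^1$. The conditionally centered products are orthogonal along $j,j+\ell,\dots$.

Thus, for fixed $i$, the average of $i\ell$ consecutive products $\phi_j(\theta_0)\phi_j(\theta_0)'$ is within $O(i^{-1/2})+o(1)$ of $\Omega$ in $L^1(P_0)$. This average is $O(\ell)$ everywhere. By (6.3), passing to $Q_n$ adds only $O(\ell\delta+i\ell^2\delta^2)=o(1)$. Letting $i\to\infty$ shows that $\hat\Omega(\theta_0)\to_p\Omega$.

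**3.** Fix $C$ and consider $|\theta-\theta_0|\le C\sqrt{\ell/n}$. On this set $\phi_j(\theta)-\phi_j(\theta_0)=O(\ell/\sqrt n)$, so $\hat\Omega(\theta)\to_p\Omega$ uniformly. For $|\gamma|\le C'\sqrt\ell|\tilde g(\theta)|$ we have $\max_j|\gamma'\phi_j(\theta)|=O_p(\ell^{3/2}/\sqrt n)=o_p(1)$. On this ball the objective equals $\sqrt\ell\gamma'\tilde g(\theta)-(1+o_p(1))\gamma'\Omega\gamma$. For large $C'$, concavity places the maximum inside the ball. Hence, uniformly on the set,

$$R_n(\theta)=(1+o_p(1))\tfrac\ell4\,\tilde g(\theta)'\Omega^{-1}\tilde g(\theta).\tag{6.4}$$

For arbitrary $\theta$, take $\gamma$ to be a small fixed multiple of $\ell^{-1/2}\tilde g(\theta)$. Since $x/(1+x)\ge x-2x^2$ for $|x|\le1/2$, we obtain $R_n(\theta)\ge c_0|\tilde g(\theta)|^2$ for some $c_0>0$.

Now $R_n(\hat\theta)\le R_n(\theta_0)=O_p(\ell/n)$. Identification and the rank condition give $\hat\theta-\theta_0=O_p(\sqrt{\ell/n})$. Then (6.4) improves this to $O_p(n^{-1/2})$. On root-$n$ neighborhoods, (6.4) shows that $4nR_n(\theta)/\ell$ is within $o_p(1)$ of

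$$n\{\tilde g(\theta_0)+G(\theta-\theta_0)\}'\Omega^{-1}\{\tilde g(\theta_0)+G(\theta-\theta_0)\}.$$

Comparing $\hat\theta$ with the minimizer of this quadratic proves the lemma. ∎

## References

Andrews, D. W. K. (1984): "Non-Strong Mixing Autoregressive Processes," *Journal of Applied Probability*, 21, 930–934.

Beran, R. (1977): "Minimum Hellinger Distance Estimates for Parametric Models," *Annals of Statistics*, 5, 445–463.

Chambolle, A. (2005): "Total Variation Minimization and a Class of Binary MRF Models," in *Energy Minimization Methods in Computer Vision and Pattern Recognition*. Springer.

Evdokimov, K., Y. Kitamura, and T. Otsu (2009): "Robust Estimation of Moment Condition Models with Weakly Dependent Data," Working Paper, Yale University.

Gordin, M. I. (1969): "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, 10, 1174–1176.

Hardy, G. H. (1936): "A Note on Two Inequalities," *Journal of the London Mathematical Society*, 11, 167–170.

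Kitamura, Y., T. Otsu, and K. Evdokimov (2013): "Robustness, Infinitesimal Neighborhoods, and Moment Restrictions," *Econometrica*, 81, 1185–1201.

Künsch, H. (1984): "Infinitesimal Robustness for Autoregressive Processes," *Annals of Statistics*, 12, 843–863.

Lam, H. (2018): "Sensitivity to Serial Dependency of Input Processes: A Robust Approach," *Management Science*, 64, 1311–1327.

Lifshits, M., and A. Podchishchailov (2024): "Asymptotic Distribution of the Derivative of the Taut String Accompanying Wiener Process," arXiv:2411.04690.

Lifshits, M., and E. Setterqvist (2015): "Energy of Taut Strings Accompanying Wiener Process," *Stochastic Processes and their Applications*, 125, 401–427.

Loynes, R. M. (1962): "The Stability of a Queue with Non-Independent Inter-Arrival and Service Times," *Proceedings of the Cambridge Philosophical Society*, 58, 497–520.

McLeish, D. L. (1974): "Dependent Central Limit Theorems and Invariance Principles," *Annals of Probability*, 2, 620–628.

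Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

Sueishi, N. (2026): "Semiparametric Efficiency Bounds for Moment Restriction Models with Time Series Observations," arXiv:2612.30007.
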